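\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Problem}

\newcommand{\amax}{a_{\max}}
\newcommand{\amin}{a_{\min}}
\newcommand{\one}{\mathbf{1}_{n}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vf}{\mathcal{V}_{\textup{f}}}
\newcommand{\Vp}{\mathcal{V}_{\textup{p}}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\begin{document}
\title{A short proof of equilibrium uniqueness for social power perception in Friedkin-Johnsen networks of stubborn individuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
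\maketitle

\begin{abstract}
Tian, Fontan, Kawano, Zhang, Kashima and Johansson introduced a dynamics by which the members of a Friedkin-Johnsen network estimate their social power while adapting their self-weights. Their uniqueness theorem states that, if all susceptibilities are less than one, this dynamics has exactly one equilibrium in the probability simplex, and that the equilibrium is positive. Their argument uses a determinant formula, an expansion over cycles of the network, and a case analysis. In this paper, we prove the theorem in full by taking norms in one resolvent identity, with Brouwer's theorem supplying existence. The estimate also shows, under the same assumption, that the true social power converges exponentially from every point of the simplex, both over issue sequences and on a single issue. This is the global attractivity conjectured by Tian, Jia, MirTabatabaei, Wang, Friedkin and Bullo. For the perceived social power, we rederive convergence, with explicit rates, under the known conditions on the network and the initial perceptions.
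\end{abstract}

\section{Introduction}\label{s1}
The social power of an individual is the share of a group's final opinions that can be traced back to that individual's initial opinion. According to the theory of reflected appraisal~\cite{Friedkin11}, those who have had much power go on to put more weight on their own views. Power and influence weights then determine each other, and a basic question is whether this feedback leaves room for more than one equilibrium.

For the DeGroot-Friedkin (DF) model on a strongly connected network that is not a star, Jia et al.~\cite{Jia15} showed that there is exactly one interior equilibrium. Ye et al.~\cite{Ye18} proved exponential convergence by contraction analysis in a state-dependent $\ell_1$ metric, and Askarzadeh et al.~\cite{Ask17} developed $\ell_1$ criteria for related nonlinear Markov chains. The analysis of the DF model benefits from a closed formula for social power in terms of eigenvector centrality.

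That formula is lost in the Friedkin-Johnsen (FJ) model~\cite{FJ99}, where individuals stay attached to their initial opinions. Reflected appraisal in this setting was studied in~\cite{Mir14,Tian22}. For general networks, \cite{Tian22} obtains uniqueness and global convergence when the susceptibilities are small enough. On the evidence of simulations, it conjectures uniqueness and global attractivity whenever they are all less than one.

Tian et al.~\cite{Tian25} proposed a distributed perception dynamics with the same equilibria in the simplex. Their Theorem~1 asserts uniqueness with no smallness condition. Given two equilibria, they seek to show that a matrix built from their sum is nonsingular. The hard case is that of a sum with an entry above one. It is treated by a rank-one determinant formula, a representation of an inverse matrix by \emph{partially stubborn cycles}, a comparison of cycle weights, and Bernoulli's inequality, in two subcases. We know of no other proof of the theorem.

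\subsubsection*{Contribution}
We give a short proof of~\cite[Theorem~1]{Tian25} under its original assumption that all individuals are stubborn (Theorem~\ref{T1}). We show that one update of the true social power shrinks the $\ell_1$ distance to \emph{any} given equilibrium in the simplex. A second equilibrium would not move under the update, so there is none. The argument has no cases and involves no paths, cycles or determinants. The whole proof consists of Lemma~\ref{L1}, Proposition~\ref{P1} and Appendix~\ref{app:T1}. Beyond elementary matrix algebra, it uses only Brouwer's theorem, and only for existence.

The same estimate gives global exponential convergence of both true social power models of~\cite{Tian22}, for every network of stubborn individuals (Theorem~\ref{T2}). To our knowledge, this part of the conjecture was open. For completeness, we also reprove the general convergence theorem for perceived social power~\cite[Theorem~2]{Tian25}, under its conditions on the network and the initial perceptions (Theorem~\ref{T3}). There the gain is more modest: a direct estimate replaces contraction theory and yields explicit rates.

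The ingredients are known. Proposition~\ref{P1} comes from~\cite{Tian22,Tian25}. The column maximum property in Lemma~\ref{L1} is classical for inverses of diagonally dominant matrices~\cite[Section~2.5]{HJ91}, and appears for the FJ model in~\cite[Lemma~A.3]{Tian25} and~\cite[Lemma~2]{Tian26}. Our resolvent identity is a finite-difference form of the Jacobian in~\cite[Lemma~2]{Tian22}, of a kind familiar from the perturbation theory of Markov chains~\cite{Sch68}. The use of the $\ell_1$ norm follows~\cite{Ye18,Ask17,Tian22}, and factors $1/(1-x_i)$ like ours occur in the metric of~\cite{Ye18}. What we add is the observation that the column maximum property gives exactly the bound needed, once one of the two points being compared is an equilibrium.

\subsubsection*{Organization}
The models are recalled in Section~\ref{s2}. Section~\ref{s3} treats existence and uniqueness, Section~\ref{s4} treats convergence, and Section~\ref{s5} contains closing remarks. The appendices hold one auxiliary lemma and the proofs of the theorems.

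\subsubsection*{Notation}
We write $\V=\{1,\dots,n\}$, $\one$ for the vector of ones, $I_n$ for the identity, and $[x]$ for the diagonal matrix with diagonal $x$. Inequalities between vectors or matrices are entrywise. A matrix $M\ge 0$ with $M\one=\one$ is called row-stochastic. The simplex is $\Delta_n=\{x\ge 0 \mid \one^\top x=1\}$, and $\interior\Delta_n$ is the set of its positive vectors. We put $\varGamma_n(\mu,\nu)=\{x\mid \mu\le x\le\nu\}$. For vectors, $\norm{x}_1=\sum_i|x_i|$ and $\norm{x}_\infty=\max_i|x_i|$. For matrices, we use the submultiplicative norm $\norm{M}_\infty=\max_i\sum_j|M_{ij}|$.

\section{Problem formulation}\label{s2}

\subsection{Friedkin-Johnsen opinion dynamics}
A group of $n\ge2$ individuals is described by a row-stochastic matrix $C$ with zero diagonal, which holds the relative influence weights, and a diagonal matrix $A$ of susceptibilities $a_1,\dots,a_n$. Self-weights $z$ determine the influence matrix
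\begin{equation*}
W(z)=[z]+(I_n-[z])C,
\end{equation*}
which is row-stochastic for $z\in\Delta_n$. Opinions obey
\begin{equation*}
y(k+1)=AW(z)y(k)+(I_n-A)y(0).
\end{equation*}
We adopt the standing assumption of~\cite{Tian22,Tian25}.

\begin{assumption}\label{A1}
Every individual is stubborn, that is, $0\le a_i<1$ for $i\in\V$, and $A\neq0$.
\end{assumption}

Nothing is assumed about connectivity. Let $\amax$ and $\amin$ be the largest and smallest susceptibilities, and let $\Vf=\{i\mid a_i=0\}$ and $\Vp=\{i\mid a_i>0\}$.

\subsection{True social power and its evolution}
For $z\in\Delta_n$, define
\begin{equation}\label{eV}
\begin{aligned}
V(z)&=(I_n-AW(z))^{-1}(I_n-A),\\
F(z)&=V(z)^\top\one/n.
\end{aligned}
\end{equation}
The opinions tend to $V(z)y(0)$. The mean $F_i(z)$ of the $i$-th column of $V(z)$ is the \emph{true social power} of $i$. Two models of reflected appraisal are considered in~\cite{Tian22}. Over a sequence of issues $s=0,1,\dots$,
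\begin{equation}\label{eIssues}
x(s+1)=F(x(s)).
\end{equation}
On a single issue, starting from $U(0)=I_n$,
\begin{equation}\label{eSingle}
\begin{cases}
U(k+1)=AW(x(k))U(k)+I_n-A,\\
x(k+1)=U(k+1)^\top\one/n.
\end{cases}
\end{equation}
In both models $x(0)\in\Delta_n$.

\subsection{Perceived social power}
In~\cite{Tian25}, each individual keeps an estimate $p_i$ of their power and uses it as a self-weight. The estimates evolve by
\begin{equation}\label{ePer}
p(s+1)=P(p(s)),
\end{equation}
where, for $p\in\mathbb{R}^n$,
\begin{equation*}
P(p)=(I_n-A)\Big(W(p)^\top A(I_n-A)^{-1}p+\frac{\one}{n}\Big).
\end{equation*}
The map $P$ can be evaluated locally, but it need not send $\Delta_n$ into itself.

\begin{problem}(Uniqueness of equilibrium social power)
Using Assumption~\ref{A1} alone, show that $P$ has exactly one fixed point in $\Delta_n$, and that this point is positive.
\end{problem}

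\section{Equilibria: existence and uniqueness}\label{s3}
We begin by passing from $P$ to $F$, as in~\cite[Proposition~2]{Tian25}. The facts about $V(z)$ that we need are proved in Lemma~\ref{L1} of Appendix~\ref{app:aux}.

\begin{proposition}\label{P1}(Equivalence and existence of equilibria)
Under Assumption~\ref{A1}, the maps $P$ and $F$ have the same fixed points in $\Delta_n$. There is at least one, and all of them lie in $\interior\Delta_n$.
\end{proposition}
\begin{proof}
Let $p\in\Delta_n$. After multiplication by $(I_n-A)^{-1}$, the equation $p=P(p)$ reads
\begin{equation*}
(I_n-W(p)^\top A)(I_n-A)^{-1}p=\one/n.
\end{equation*}
The matrix on the left is the inverse of $V(p)^\top$, so this is the equation $p=F(p)$. By Lemma~\ref{L1}, $F$ maps the compact convex set $\Delta_n$ continuously into $\interior\Delta_n$. Brouwer's theorem gives a fixed point, and every fixed point is positive.
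\end{proof}

\begin{theorem}\label{T1}(Uniqueness of equilibrium)
Under Assumption~\ref{A1}, system~\eqref{ePer} has exactly one equilibrium $p^*$ in $\Delta_n$, and $p^*\in\interior\Delta_n$. Moreover, with $V^*=V(p^*)$,
\begin{equation}\label{eKappa}
\kappa:=\max_{i\in\V}\frac{1-V^*_{ii}}{1-p^*_i}<1,
\end{equation}
and
\begin{equation}\label{eMain}
\norm{F(x)-p^*}_1\le\kappa\norm{x-p^*}_1\quad\text{for all }x\in\Delta_n.
\end{equation}
\end{theorem}

The first sentence is~\cite[Theorem~1]{Tian25}. The proof is given in Appendix~\ref{app:T1}, and its idea is as follows. The initial opinion of $i$ counts for more in $i$'s own final opinion than in anyone else's. Hence $V^*_{ii}$ exceeds the mean of its column, which is the social power of $i$. On the other hand, the effect of changing the self-weight of $i$ is measured by the ratio in~\eqref{eKappa}, where $p_i^*$ enters as a self-weight. At an equilibrium, self-weight and social power agree, so the ratio is less than one.

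The next example shows that~\eqref{eMain} can be an equality, and that it matters that one of the two points is an equilibrium.

\begin{example}(Two individuals)
Let $n=2$, so that $C_{12}=C_{21}=1$. If $a_1=a_2=a$, then $V(x)=(1-a)I_2+a\mathbf{1}_2x^\top$ and $F(x)=ax+(1-a)\mathbf{1}_2/2$. Thus $p^*=\mathbf{1}_2/2$, $\kappa=a$, and equality holds in~\eqref{eMain} for every $x$.

If instead $a_1=9/10$ and $a_2=0$, then $F_1(x)=1/(20-18x_1)$. The points $(1,0)^\top$ and $(8/9,1/9)^\top$ are at $\ell_1$ distance $2/9$, while their images are at distance $1/2$. So $F$ is not in general an $\ell_1$ contraction of $\Delta_n$.
\end{example}

\begin{remark}(The cycle expansion)
There is a second reason to avoid cycles. The formula in~\cite[Lemma~A.4(i)]{Tian25} for the diagonal of $(I_n-AW(z))^{-1}$ sums over cycles without repeated nodes, whereas an exact expansion must count all first-return walks. Take $n=3$, $A=I_3/2$, $z=\mathbf{1}_3/3$, and $C_{ij}=1/2$ for $i\ne j$. The formula as stated gives $150/113$, while the diagonal entries equal $4/3$. Our proof is independent of that lemma, so the uniqueness theorem itself is unaffected.
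\end{remark}

\section{Convergence to the equilibrium}\label{s4}

\subsection{True social power}
Put $\zeta=(1+\sum_{j}a_j-\amin)/n$, and note that $\zeta<1$. For general networks, convergence was established in~\cite{Tian22} for~\eqref{eIssues} when $\amax<1/(1+2\zeta)$, and for~\eqref{eSingle} when $\amax<1/2$. Neither restriction is needed.

\begin{theorem}\label{T2}(Global convergence of true social power)
Let Assumption~\ref{A1} hold, let $x(0)\in\Delta_n$, and let $p^*$, $V^*$ and $\kappa$ be as in Theorem~\ref{T1}. Then
\begin{enumerate}
\item\label{T2-1} the solution of~\eqref{eIssues} satisfies, for all $s\ge0$,
\begin{equation*}
\norm{x(s)-p^*}_1\le\kappa^s\norm{x(0)-p^*}_1;
\end{equation*}
\item\label{T2-2} with $\lambda=\amax+(1-\amax)\kappa<1$, the solution of~\eqref{eSingle} satisfies, for all $k\ge1$,
\begin{equation*}
\norm{x(k)-p^*}_1\le\norm{U(k)-V^*}_\infty\le2\lambda^{k-1};
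\end{equation*}
\item\label{T2-3} whatever the matrix $C$,
\begin{equation*}
\kappa\le\frac{\amax}{1-\zeta(1-\amax)}<1.
\end{equation*}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:T2}. By~\ref{T2-3}, the susceptibilities alone guarantee a rate at which the group forgets its initial self-weights.

\subsection{Perceived social power}
Theorem~\ref{T2} does not cover system~\eqref{ePer}, whose trajectories can leave the simplex. For that system we recover~\cite[Theorem~2]{Tian25}. For $i\in\V$, let $r_i=a_i/(1-a_i)$ and
\begin{equation*}
b_i=\sum_{j\in\Vp}C_{ji}r_j,\qquad d_i=\sum_{j\in\Vp}C_{ji}\frac{1+3a_j}{4a_j}.
\end{equation*}
We measure errors in the norm $\norm{v}_A=\sum_i|v_i|/(1-a_i)$.

\begin{theorem}\label{T3}(Invariant sets and convergence of perceptions)
Let Assumption~\ref{A1} hold, together with
\begin{equation}\label{eB}
b_i\le r_i+\frac{2(n-2)}{n}\quad\text{for all }i\in\Vp.
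\end{equation}
For $i\in\Vf$, choose any $\mu_i\le1/n-d_i/4$ and $\nu_i\ge1/n+b_i/4$. The following hold for system~\eqref{ePer}.
\begin{enumerate}
\item\label{T3-1} Set $\nu_i=1/2$ for $i\in\Vp$. Then $\varGamma_n(0,\nu)$ is positively invariant. If $0\le p_i(0)\le1/2$ for all $i\in\Vp$, then
\begin{equation*}
\norm{p(s)-p^*}_A\le\amax^s\norm{p(0)-p^*}_A.
\end{equation*}
\item\label{T3-2} Set $\mu_i=-\frac{1-a_i}{4a_i}$ and $\nu_i=\frac{1+a_i}{4a_i}$ for $i\in\Vp$, and assume also that
\begin{equation}\label{eD}
d_i\le\frac1{a_i}+\frac4n\quad\text{for all }i\in\Vp.
\end{equation}
Then $\varGamma_n(\mu,\nu)$ is positively invariant. If $\mu_i\le p_i(0)\le\nu_i$ for all $i\in\Vp$, then
\begin{equation*}
\norm{p(s)-p^*}_A\le\Big(\frac{1+\amax}{2}\Big)^s\norm{p(0)-p^*}_A.
\end{equation*}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:T3}. The invariance bounds, the bound on $p^*$ and the weights of the norm are those of~\cite{Tian25}. The difference is that we again compare a point with the equilibrium directly. This gives the stated rates and allows equality in~\eqref{eD}, which is a strict inequality in~\cite{Tian25}.

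\section{Conclusion}\label{s5}
When every individual is stubborn, uniqueness of the equilibrium social power in the simplex follows from a resolvent identity and the fact that each column of $V(z)$ has its strict maximum on the diagonal. The same two facts give global exponential convergence of the true social power on both timescales. Our convergence result for the perception dynamics still needs conditions on the network and the initial perceptions. We have not determined its region of attraction for general networks.

\appendices
\section{Auxiliary lemma}\label{app:aux}
\setcounter{lemma}{0}
\renewcommand\thelemma{A.\arabic{lemma}}

Let $L=A(I_n-A)^{-1}(I_n-C)$.

\begin{lemma}\label{L1}(Properties of $V$)
Under Assumption~\ref{A1}, $V(z)$ is well defined and continuous on $\Delta_n$. For $z\in\Delta_n$, the matrix $V=V(z)$ satisfies
\begin{enumerate}
\item\label{L1-1} $V$ is row-stochastic and $V\ge I_n-A$, so $F(z)\in\interior\Delta_n$;
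\item\label{L1-2} $V_{ji}\le a_jV_{ii}$ for $j\ne i$, so $F_i(z)<V_{ii}$ for all $i$;
\item\label{L1-3} $V^{-1}=I_n+(I_n-[z])L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $W=W(z)$. Since $\norm{AW}_\infty=\amax<1$, the inverse in~\eqref{eV} exists and depends continuously on $z$.

\emph{Proof of~\ref{L1-1}:} We have $V=\sum_{k\ge0}(AW)^k(I_n-A)\ge I_n-A$. The identity $(I_n-AW)\one=(I_n-A)\one$ gives $V\one=\one$.

\emph{Proof of~\ref{L1-2}:} Let $m>0$ be the largest entry in column $i$ of $V$. From $V=AWV+I_n-A$ we get $V_{ji}\le a_jm<m$ for $j\ne i$. Hence $m=V_{ii}$. As $n\ge2$, the column mean $F_i(z)$ is less than $m$.

\emph{Proof of~\ref{L1-3}:} Multiply
\begin{equation*}
I_n-AW=(I_n-A)+A(I_n-[z])(I_n-C)
\end{equation*}
on the left by $(I_n-A)^{-1}$, and commute the diagonal factors.
\end{proof}

\section{Proof of Theorem~\ref{T1}}\label{app:T1}
By Proposition~\ref{P1}, we may fix an equilibrium $p^*=F(p^*)\in\interior\Delta_n$. Define $V^*$ and $\kappa$ from it. Lemma~\ref{L1}~\ref{L1-2} gives $p_i^*<V_{ii}^*\le1$ for all $i$, so $\kappa<1$.

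By Lemma~\ref{L1}~\ref{L1-3}, $LV^*=(I_n-[p^*])^{-1}(I_n-V^*)$. Since $V^*$ is row-stochastic, the absolute values in row $i$ of $I_n-V^*$ add up to $2(1-V^*_{ii})$. Therefore
\begin{equation}\label{eLV}
\norm{LV^*}_\infty=2\kappa.
\end{equation}

Now let $x\in\Delta_n$ and $\delta=x-p^*$. The entries of $\delta$ sum to zero, so $|\delta_i|\le\sum_{j\ne i}|\delta_j|$ for each $i$, that is,
\begin{equation}\label{eHalf}
2\norm{\delta}_\infty\le\norm{\delta}_1.
\end{equation}
Using Lemma~\ref{L1}~\ref{L1-3} again, we obtain the resolvent identity
\begin{align*}
V(x)-V^*&=V(x)\big((V^*)^{-1}-V(x)^{-1}\big)V^*\\
&=V(x)\,[\delta]\,LV^*.
\end{align*}
The vector $(F(x)-p^*)^\top$ is the mean of the rows of this matrix, and $\norm{V(x)}_\infty=1$. With~\eqref{eLV} and~\eqref{eHalf}, it follows that
\begin{align*}
\norm{F(x)-p^*}_1&\le\norm{V(x)-V^*}_\infty\\
&\le\norm{\delta}_\infty\norm{LV^*}_\infty\le\kappa\norm{\delta}_1.
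\end{align*}
This is~\eqref{eMain}. If $x$ is also an equilibrium of~\eqref{ePer}, then $F(x)=x$ by Proposition~\ref{P1}. Thus $\norm{\delta}_1\le\kappa\norm{\delta}_1$, and $x=p^*$. \qed

\section{Proof of Theorem~\ref{T2}}\label{app:T2}
\emph{Proof of~\ref{T2-1}:} Iterate~\eqref{eMain}.

\emph{Proof of~\ref{T2-2}:} By induction, $U(k)$ is row-stochastic and $x(k)\in\Delta_n$. Put $E(k)=U(k)-V^*$ and $\delta(k)=x(k)-p^*$, and let $k\ge1$. Then $\delta(k)^\top$ is the mean of the rows of $E(k)$, so
\begin{equation}\label{eDE}
2\norm{\delta(k)}_\infty\le\norm{\delta(k)}_1\le\norm{E(k)}_\infty,
\end{equation}
where the first inequality is~\eqref{eHalf}. Subtract $V^*=AW(p^*)V^*+I_n-A$ from the first line of~\eqref{eSingle}. Since $W(x(k))-W(p^*)=[\delta(k)](I_n-C)$, we find
\begin{equation*}
E(k+1)=AW(x(k))E(k)+(I_n-A)[\delta(k)]LV^*.
\end{equation*}
By~\eqref{eLV} and~\eqref{eDE}, the absolute values in row $i$ of $E(k+1)$ add up to at most
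\begin{equation*}
\big(a_i+(1-a_i)\kappa\big)\norm{E(k)}_\infty\le\lambda\norm{E(k)}_\infty.
\end{equation*}
The claim follows because $\norm{E(1)}_\infty\le2$.

\emph{Proof of~\ref{T2-3}:} Lemma~\ref{L1} gives $V^*_{ii}\ge1-\amax$ and
\begin{equation*}
p_i^*=\frac1n\sum_jV^*_{ji}\le\frac{1+\sum_{j\ne i}a_j}{n}V^*_{ii}\le\zeta V^*_{ii}.
\end{equation*}
As $\zeta<1$, the function $v\mapsto(1-v)/(1-\zeta v)$ is strictly decreasing on $[0,1]$, with value $1$ at $v=0$. Hence
\begin{equation*}
\frac{1-V^*_{ii}}{1-p_i^*}\le\frac{1-V^*_{ii}}{1-\zeta V^*_{ii}}\le\frac{\amax}{1-\zeta(1-\amax)}<1
\end{equation*}
for every $i$. \qed

\section{Proof of Theorem~\ref{T3}}\label{app:T3}
In coordinates, $P_i(p)=a_ip_i^2+(1-a_i)g_i(p)$, where
\begin{equation*}
g_i(p)=\frac1n+\sum_{j\in\Vp}C_{ji}r_jp_j(1-p_j)\le\frac1n+\frac{b_i}{4}.
\end{equation*}
Thus $P(p)$ depends only on the coordinates in $\Vp$, and $P_i(p)\le\nu_i$ for $i\in\Vf$. By~\eqref{eB},
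\begin{equation}\label{eUp}
P_i(p)\le a_ip_i^2+\frac12-\frac{a_i}{4}\quad\text{for }i\in\Vp.
\end{equation}
Call $p$ \emph{admissible} if, for all $j\in\Vp$, we have $p_j\in[0,1/2]$ in case~\ref{T3-1} and $p_j\in[\mu_j,\nu_j]$ in case~\ref{T3-2}. The latter condition is the same as $|4p_j-1|\le1/a_j$.

\emph{Invariance:} We show that $P$ sends each admissible $p$ into the stated hyperrectangle. In case~\ref{T3-1}, all terms of $P_i(p)$ are nonnegative, and~\eqref{eUp} gives $P_i(p)\le1/2$ for $i\in\Vp$.

In case~\ref{T3-2}, we have $|p_i|\le\nu_i$ for $i\in\Vp$, so~\eqref{eUp} gives
\begin{equation*}
P_i(p)\le a_i\nu_i^2+\frac12-\frac{a_i}4=\nu_i-\frac{3(1-a_i)^2}{16a_i}\le\nu_i.
\end{equation*}
For $j\in\Vp$, the point of $[\mu_j,\nu_j]$ farthest from $1/2$ is $\mu_j$. Therefore
\begin{equation*}
r_jp_j(1-p_j)\ge r_j\mu_j(1-\mu_j)=-\frac{1+3a_j}{16a_j}.
\end{equation*}
Hence $P_i(p)\ge(1-a_i)(1/n-d_i/4)\ge\mu_i$ for all $i$. The last step uses~\eqref{eD} for $i\in\Vp$ and the choice of $\mu_i$ for $i\in\Vf$.

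\emph{Location of the equilibrium:} We claim that $p_i^*\le1/2$ for $i\in\Vp$. Suppose that $p_i^*>1/2$. Then $p_j^*\le1-p_i^*<1/2$, and so $p_j^*(1-p_j^*)\le p_i^*(1-p_i^*)$, for all $j\ne i$. Rearranging $p_i^*=P_i(p^*)$ and using~\eqref{eB}, we reach the contradiction
\begin{align*}
p_i^*&=g_i(p^*)-r_ip_i^*(1-p_i^*)\\
&\le\frac1n+(b_i-r_i)p_i^*(1-p_i^*)\le\frac1n+\frac{n-2}{2n}=\frac12.
\end{align*}

\emph{Convergence:} For admissible $p$, put $\delta=p-p^*$ and $\sigma=p+p^*$. Factoring differences of squares gives
\begin{equation*}
\frac{P_i(p)-p_i^*}{1-a_i}=r_i\sigma_i\delta_i+\sum_{j\in\Vp}C_{ji}r_j(1-\sigma_j)\delta_j.
\end{equation*}
Take absolute values and sum over $i$. Since $C$ is row-stochastic and $|t|+|1-t|=\max\{1,|2t-1|\}$,
\begin{equation*}
\norm{P(p)-p^*}_A\le\norm{\delta}_A\max_{j\in\Vp}\big(a_j\max\{1,|2\sigma_j-1|\}\big).
\end{equation*}
For $j\in\Vp$, the claim above gives $|4p_j^*-1|\le1$, and so
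\begin{equation*}
|2\sigma_j-1|\le\frac{|4p_j-1|+1}{2}.
\end{equation*}
The maximum over $j$ is therefore at most $\amax$ in case~\ref{T3-1} and at most $(1+\amax)/2$ in case~\ref{T3-2}. Since $P$ preserves admissibility, the estimate can be iterated. \qed

\begin{thebibliography}{99}

\bibitem{Ask17}
Z.~Askarzadeh, R.~Fu, A.~Halder, Y.~Chen, and T.~T. Georgiou.
Stability theory of stochastic models in opinion dynamics.
arXiv:1706.03158, 2017.

\bibitem{Friedkin11}
N.~E. Friedkin.
A formal theory of reflected appraisals in the evolution of power.
\emph{Administrative Science Quarterly}, 56(4):501--529, 2011.

\bibitem{FJ99}
N.~E. Friedkin and E.~C. Johnsen.
Social influence networks and opinion change.
\emph{Advances in Group Processes}, 16:1--29, 1999.

\bibitem{HJ91}
R.~A. Horn and C.~R. Johnson.
\emph{Topics in Matrix Analysis}.
Cambridge University Press, 1991.

\bibitem{Jia15}
P.~Jia, A.~MirTabatabaei, N.~E. Friedkin, and F.~Bullo.
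Opinion dynamics and the evolution of social power in influence networks.
\emph{SIAM Review}, 57(3):367--397, 2015.

\bibitem{Mir14}
A.~MirTabatabaei, P.~Jia, N.~E. Friedkin, and F.~Bullo.
On the reflected appraisals dynamics of influence networks with stubborn agents.
In \emph{American Control Conference}, pages 3978--3983, 2014.

\bibitem{Sch68}
P.~J. Schweitzer.
Perturbation theory and finite Markov chains.
\emph{Journal of Applied Probability}, 5(2):401--413, 1968.

\bibitem{Tian25}
Y.~Tian, A.~Fontan, Y.~Kawano, W.~Zhang, K.~Kashima, and K.~H. Johansson.
Dynamical models for distributed social power perception in Friedkin-Johnsen influence networks.
arXiv:2506.01169, 2025.

\bibitem{Tian22}
Y.~Tian, P.~Jia, A.~MirTabatabaei, L.~Wang, N.~E. Friedkin, and F.~Bullo.
Social power evolution in influence networks with stubborn individuals.
\emph{IEEE Transactions on Automatic Control}, 67(2):574--588, 2022.
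Statement numbers refer to arXiv:1901.08727.

\bibitem{Tian26}
Y.~Tian, A.~Sheng, A.~Fontan, L.~Wang, and K.~H. Johansson.
Susceptibility optimization for wisdom of crowds: A social power reformulation and realization framework.
arXiv:2611.03240, 2026.

\bibitem{Ye18}
M.~Ye, J.~Liu, B.~D.~O. Anderson, C.~Yu, and T.~Ba\c{s}ar.
Evolution of social power in social networks with dynamic topology.
\emph{IEEE Transactions on Automatic Control}, 63(11):3793--3808, 2018.

\end{thebibliography}
\end{document}
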